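# Mixing Time of Node-Wise Gibbs Sampling for Multiview Graph Fusion with Known Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian regression of a multiview graph on a predictor identifies influential nodes through spike-and-slab indicators shared by all views. Its theory describes the posterior distribution, while the inference reported in practice comes from a Gibbs sampler. We bound the mixing time of the node-wise sampler from both sides. We assume Gaussian edges with known variances, positive semidefinite coefficients of known rank, a sparse prior and a fixed isotropic Gaussian slab with variance in a specified range. There are $K$ nodes and at most $\log K$ views, the true effects are spread out and well connected, and every view has enough total signal. Let $\Theta^2=O(\log K)$ be the squared standardized edge effect, summed over views. The logarithm of the mixing time, from the worst starting point and modulo rotations of the latent vectors, lies between $(\log K)^2/\Theta^2$ and $C(\log K)^3/\Theta^2$. The lower bound is attained up to a constant factor for a suitably narrow slab, and also when there are of order $\log K$ comparable views. Fusion can therefore reduce the running time from $\exp(K^c)$ to a polynomial in $K$. Up to logarithmic factors in the exponent, the sampler draws from the posterior in the time conjectured to be necessary for recovering the support alone in the hard regime of sparse principal component analysis.

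*Keywords:* Multiview graph response, Gibbs sampler, Mixing time, Spike-and-slab prior, Statistical-computational tradeoff

## 1 Introduction

Regression with graph-valued responses is most useful when a predictor has a small effect on many edges, so that evidence must be pooled over the edges of a node. Guha, Rodriguez-Acosta and Dinov [9], building on [8], also pool over several graphs on the same nodes. Each view has a low-rank coefficient matrix, and one indicator per node decides whether that node is influential. They prove posterior consistency, compute with a Gibbs sampler that updates one node at a time, and find empirically that joint learning outperforms separate analyses. The posterior is a mixture of $2^K$ non-log-concave models, and its consistency does not imply that the sampler finds the right one. This article asks how long the sampler must run, and how fusion changes that time.

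**Existing literature on the cost of posterior computation.** Polynomial-time guarantees are available for spike-and-slab linear regression [13, 18], where the design is observed. In graph regression, the design for one node consists of the unknown latent vectors of the others. For low-rank models without node selection, mixing has been studied near an orbit of optimal factors [16] and in dense spiked matrix models [7, 17].

The closest problem is sparse principal component analysis (PCA), which corresponds to one view of rank one. Suppose the nonzero edges have standardized size $\theta\ll1$. Special-purpose searches then recover the support in time $\exp\{\tilde O(\theta^{-2})\}$ [5, 10]. This time is conjectured to be optimal wherever spectral methods fail [2, 5].

Ben Arous, Wein and Zadik [2] prove corresponding lower bounds for Markov chains on supports of a fixed size. The chain attaining their bound is a random walk that ignores the data, followed by a separate boosting step. They leave open whether a more natural chain attains this time. Chen, Sheehan and Zadik [4] show that fixed-size chains at low temperature can perform much worse. Lovig et al. [15] design local searches that reach the polynomial-time threshold. To our knowledge, no earlier result shows that a Gibbs sampler draws from a sparse low-rank posterior in the conjectured optimal time across the hard regime.

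**Outline of the proposed approach.** After enough sweeps, the law of the chain is almost unchanged by any single update. We take this idea of local stationarity from Liu et al. [14]; see also [1]. We prove that every rotation-invariant law with this property is close to the posterior. Canonical paths [12] through a small set of influential nodes show that such a law has little mass on small models. Larger models must fit most of the signal and then recruit the remaining nodes.

The fitting step uses the strict saddle geometry of matrix factorization [6], with an added difficulty. Graphs have no diagonal, so a latent dimension can be occupied by one node with a very large latent vector. Optimization methods prevent this with an extra penalty on large rows [6]. We show that the Gibbs sampler removes such hubs without one, through a gain in volume.

**Novelty of the proposed approach.** The following results hold for the Gaussian, known-rank, fixed-slab model of Section 2, under the assumptions on signal and prior in Section 3.2.

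**(1) Two-sided mixing bounds.** We determine the logarithm of the worst-case mixing time up to one factor of $\log K$. For a narrow slab, or for order $\log K$ comparable views, we determine it up to a constant.

**(2) A computational benefit of fusion.** The exponent is governed by the sum of the squared signal strengths of the views. One strong view can make the whole posterior accessible in polynomial time, although a separate analysis of a weak view takes time $\exp(K^c)$.

**(3) Adaptation.** With a bounded number of views and unit slab variance, the sampler attains time $\exp\{\tilde O(\Theta^{-2})\}$. It needs neither the signal strengths, nor the number of influential nodes, nor a preliminary estimate.

Section 2 describes the model and prior. Section 3 defines the sampler and states the main theorems. Section 4 gives their consequences for computation, and Section 5 discusses what remains open. Appendix A contains the proofs.

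## 2 Joint Learning of Graphs with Shared Influential Nodes

### 2.1 Notations

There are $K$ nodes and $M$ views, and $L=\log K$. For a matrix $A$, we write $A_k$ for its $k$th column, $A[V,V']$ for a submatrix and $A[V]=A[V,V]$. The matrix $A^\circ$ is $A$ with its diagonal set to zero. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or operator norm, the Frobenius norm and the trace inner product.

### 2.2 Model Development

As in Theorem 3.2 of [9], we consider one predictor and Gaussian edges with known variances. For subject $i$, view $m$ and nodes $j<k$,
$$y_{i,m,(j,k)}=x_i\gamma^*_{m,(j,k)}+\epsilon_{i,m,(j,k)},\qquad \epsilon_{i,m,(j,k)}\overset{ind}{\sim}N(0,\sigma_m^2).$$
The statistics $\sum_i x_iy_{i,m,(j,k)}/(\sigma_m\|x\|)$ are sufficient. They form symmetric matrices with zero diagonal,
$$Y_m=\Gamma_m^*+W_m,\qquad \Gamma_m^*=(U_mU_m^T)^\circ,\qquad m=1,\dots,M,$$
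where the entries of the $W_m$ above the diagonal are independent $N(0,1)$. The positive semidefinite form of the coefficients is Assumption (B) of [9].

The matrices $U_m\in\mathbb R^{K\times R}$ are deterministic. Their rows $u_{m,k}$ vanish outside a set $S$ of $s$ influential nodes. The views need not share a latent subspace.

### 2.3 Joint Prior on Coefficients

A state is a pair $X=(T,B)$. Here $T\subseteq\{1,\dots,K\}$ is the set of active nodes and $B=(B_1,\dots,B_M)$, where $B_m\in\mathbb R^{T\times R}$ has rows $\beta_{m,k}$. The prior is
$$\Pi(T)\propto\exp\Big(-\sum_{i=1}^{|T|}\rho_i\Big),\qquad \beta_{m,k}\mid T\overset{iid}{\sim}N(0,\tau^2I_R),\quad k\in T.$$
This includes the prior of [9] once the inclusion probability is integrated out, the slab covariance is fixed at $\tau^2I$, and the rank and sign switches are fixed at one.

With $\Gamma_m=(B_mB_m^T)^\circ$, the log-likelihood relative to the empty model is
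$$\ell(X)=\sum_m\Big\{\tfrac12\langle Y_m[T],\Gamma_m\rangle-\tfrac14\|\Gamma_m\|_F^2\Big\}.$$
We denote the posterior by $\pi$.

## 3 Convergence Properties of the Gibbs Sampler

### 3.1 Notations

For a state $X$ and any node $k$, define
$$G_{m,k}=\tau^{-2}I+\sum_{j\in T\setminus\{k\}}\beta_{m,j}\beta_{m,j}^T,\qquad h_{m,k}=\sum_{j\in T}Y_{m,jk}\beta_{m,j},\qquad q_{m,k}=h_{m,k}^TG_{m,k}^{-1}h_{m,k}.$$
Given all other nodes, node $k$ is active with posterior log-odds
$$o_k=-\rho_{|T\cup\{k\}|}+\tfrac12\sum_m\{q_{m,k}-\log\det(\tau^2G_{m,k})\}.\tag{1}$$
If it is active, the vectors
$$z_{m,k}=G_{m,k}^{1/2}\beta_{m,k}-G_{m,k}^{-1/2}h_{m,k},\qquad m=1,\dots,M,\tag{2}$$
are independent and standard normal. A *sweep* redraws nodes $1,\dots,K$ in order from these conditional distributions. This is the node update of [9].

The posterior and the sampler respect the rotations $B_m\mapsto B_mO_m$, with $O_m$ orthogonal. We therefore measure convergence for $(T,B_1B_1^T,\dots,B_MB_M^T)$, which determines all indicators and edge coefficients. Let $d(N)$ be the total variation distance between its law after $N$ sweeps and its posterior law, maximized over all starting states. Put $t_{\rm mix}=\min\{N:d(N)\le1/4\}$.

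### 3.2 Assumptions and Main Result

Fix $R$ and constants $\kappa,a,b\ge1$, and let $K\to\infty$. For signal strengths $\theta_1,\dots,\theta_M>0$, set
$$\Theta^2=\sum_m\theta_m^2,\qquad M_{\rm eff}=\frac{\Theta^4}{\sum_m\theta_m^4}\in[1,M],\qquad \Delta=\frac{L^2}{\Theta^2}.$$

**(A) Spread of the effects within a view:** $\|u_{m,k}\|^2\le\theta_m$ and $U_m^TU_m\succeq\kappa^{-1}\theta_msI_R$ for all $m,k$.

**(B) Connectivity of the pooled effects:** For every $V\subseteq S$,
$$\sum_m\|\Gamma_m^*[V,S\setminus V]\|_F^2\ge\kappa^{-1}\Theta^2|V|\,|S\setminus V|.$$

**(C) Number and strength of the views:** $M\le L$, $\Theta^2\le\kappa L$ and $s\min_m\theta_m^2/L^3\to\infty$.

**(D) Sparsity of the prior:** $aL\le\rho_i\le2aL$ for all $i$.

**(E) Slab variance:** $b^{-1}\tau_*^2\le\tau^2\le K^{b/M}\tau_*^2$, where $\tau_*^2=\sqrt M\,\Theta/L$.

**Remark:** If $\|x\|^2=n$ and the edge effects in view $m$ have size $\gamma_m$, then $\theta_m^2\asymp n\gamma_m^2/\sigma_m^2$. Assumptions (A) and (B) hold in rank one whenever $u_{m,k}^2\asymp\theta_m$ on $S$. Assumption (B) concerns only the pooled graph, so an individual view may be disconnected. Assumption (C) limits edges to a constant multiple of the Bonferroni level. Its last condition is within logarithmic factors of the scale $s\theta_m^2\asymp1$ at which a single view becomes informative. Assumption (D) covers a $\mathrm{Beta}(1,K^{a+1})$ inclusion probability for $a\ge2$. When $M$ is bounded, $\tau=1$ satisfies (E) for a large enough $b$.

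Below, $a_0$ and $c_0$ are positive constants depending only on $(R,\kappa)$.

**Theorem 3.1.** *Suppose (A), (C) and (D) hold with $a\ge a_0$. With probability tending to one over the data, the sampler started at $T=\emptyset$ has probability at most $1/K$ of reaching $|T|\ge aL/(8R\Theta^2)$ within $e^{\Delta}$ sweeps.*

*The same holds for any proper slab, and with additional Gibbs updates of hyperparameters or of rank and sign switches, provided the chain starts from $\pi(\cdot\mid T=\emptyset)$.*

Theorem 3.1 shows that the sampler must cross a barrier before it can assemble the influential nodes. The main result shows that, up to the factor $L/M_{\rm eff}$, no starting point faces a larger obstacle.

**Theorem 3.2.** *Suppose (A)–(E) hold with $a\ge a_0$. Define*
$$\bar\Delta=\begin{cases}\Delta,&\text{if }\tau^2\le c_0\Theta^2/(L\max_m\theta_m),\\[2pt] \Delta L/M_{\rm eff},&\text{otherwise.}\end{cases}$$
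*There is a constant $C=C(R,\kappa,a,b)$ such that, in probability,*
$$\pi(T=S)\to1\qquad\text{and}\qquad d\big(\lfloor e^{C\bar\Delta}\rfloor\big)\to0.$$
*With probability tending to one,*
$$e^{\Delta}\le t_{\rm mix}\le e^{C\bar\Delta}.$$

Thus $\log t_{\rm mix}\asymp L^2/\Theta^2$ when $M_{\rm eff}\asymp L$ or when the slab is narrow. The narrow-slab condition is compatible with (E), for large $b$, whenever $M$ is bounded or the $\theta_m$ are comparable. Both theorems are proved in Appendix A.

## 4 Consequences for Posterior Computation

We compare joint learning with independent learning, meaning the same sampler applied to one view. The next result follows by substitution in Theorems 3.1 and 3.2.

**Corollary 4.1.** *Let $R=1$, $s=\lfloor\sqrt K\rfloor$ and $u_{m,k}=\pm\sqrt{\theta_m}$ on $S$, with arbitrary signs. Assume (D) with $a$ sufficiently large. The following hold with probability tending to one.*

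*(i) Let $M=2$, $\theta_1^2=L$ and $\theta_2^2=K^{-\alpha}$, where $0<\alpha<1/2$. The joint sampler mixes in $K^C$ sweeps when $\tau^2=c_0L^{-1/2}$, and in $\exp(CL^2)$ sweeps when $\tau=1$. From the empty model, the sampler for the second view alone needs more than $\exp(K^\alpha L^2)$ sweeps to reach $S$, whatever its slab.*

*(ii) Let $M=\lfloor L\rfloor$ and $\theta_m=\tau=1$. The joint sampler mixes in $K^C$ sweeps. From the empty model, the sampler for any given view alone needs more than $K^{\log K}$ sweeps to reach $S$.*

In both examples, each single-view posterior selects $S$ consistently when its slab satisfies (E). The advantage of fusion here is therefore computational.

For one rank-one view with $s^{-1/2}\ll\theta\ll\min(1,\sqrt K/s)$, the conjecture in [2, 5] is that every algorithm needs time $\exp\{\tilde\Omega(\theta^{-2})\}$ to recover $S$. Views whose coefficients are known multiples of one matrix reduce by sufficiency to a single view of strength $\Theta$. Under that conjecture, no algorithm improves on Theorem 3.2 uniformly over this range by more than logarithmic factors in the exponent. Our theorems do not use the conjecture.

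## 5 Conclusion and Future Work

For weak Gaussian edges and known rank, the cost of node-wise Gibbs sampling is governed by the time needed to assemble about $(\log K)/\Theta^2$ influential nodes. Shared indicators let all views contribute to this step, and the same time bound then covers the weaker views.

We do not know whether the factor $L/M_{\rm eff}$ is necessary for a diffuse slab. The upper bound also does not cover binary edges, signals with $\Theta^2\gg L$, or the inverse-Wishart and rank and sign updates of [9]. The lower bound does allow those updates.

## Appendix A

We prove a series of lemmas and then deduce the two theorems. Throughout, $K$ is large, $t=|T|$, and $c,C$ are positive constants depending at most on $(R,\kappa,a,b)$. Put
$$r=\frac1{100\kappa},\qquad \eta=\frac{r^2}{84R\kappa},\qquad \eta_1=\frac{\eta^2}{200R},\qquad t_0=\frac{C_1L}{\Theta^2}\ge\frac{C_1}{\kappa}.$$
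The constants $C_0,C_2,C_3$ below depend only on $(R,\kappa)$. The constant $C_1$ is chosen large after $a$ and $b$, and $C_*$ is chosen last. Assumptions (C) and (E) give
$$\Delta\ge L/\kappa,\qquad K^{-C}\le\tau^2\le\sqrt\kappa K^{b/M},\qquad M\tau^{-4}\le b^2\Delta,\qquad \tau^{-2}=o(\theta_ms).$$

Given $T$, the posterior density is proportional to $e^{-H}$, where
$$H=\sum_mH_m,\qquad H_m=\tfrac14\|E_m\|_F^2+\frac{\|B_m\|_F^2}{2\tau^2},\qquad E_m=Y_m[T]-\Gamma_m.$$
The second derivative of $H_m$ in a direction $Z$ is
$$\tfrac12\|(B_mZ^T+ZB_m^T)^\circ\|_F^2-\langle E_m,ZZ^T\rangle+\tau^{-2}\|Z\|_F^2.\tag{3}$$

### A.1 Preliminary bounds

**Lemma A.1.** *For an absolute constant $C_0$, the event*
$$\Omega_0=\Big\{\sum_m\|W_m[V]\|^2\le C_0L|V|\ \text{ for all }V\Big\}$$
*has probability tending to one.*

*Proof.* The square root of the sum is a $\sqrt2$-Lipschitz function of independent standard normals. By the usual bound for a Gaussian matrix, its mean is at most an absolute constant times $\sqrt{M|V|}$. It exceeds its mean by $\sqrt{12L|V|}$ with probability at most $K^{-3|V|}$. Sum over $V$ and use $M\le L$. ∎

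We work on $\Omega_0$ from now on. In particular,
$$\sum_m\|Y_m[T]\|^2\le2\Theta^2t^2+2C_0Lt.$$

**Lemma A.2.** *For every state and every symmetric $T\times T$ matrix $A$ with zero diagonal,*
$$\sum_{k\in T}q_{m,k}\le4R\|Y_m[T]\|^2,\qquad \sum_{k\in T\setminus S}q_{m,k}\le4R\|W_m[T]\|^2,\qquad |\langle A,\Gamma_m\rangle|\le2\sqrt R\,\|A\|\,\|\Gamma_m\|_F.\tag{4}$$
*If $a\ge2+4RC_0$, then*
$$\pi(|T|=t)\le\pi(T=\emptyset)\exp(2R\Theta^2t^2-aLt/2).\tag{5}$$

*Proof.* Let $P_k$ project onto the column space of $B_m$ with its $k$th row set to zero. Let $\hat B$, with rows $\hat b_k$, be an orthonormal basis of the column space of $B_m$. Setting row $k$ to zero changes its Gram matrix to $I-\hat b_k\hat b_k^T$. It leaves $\hat B^TA_k$ unchanged, because $A_{kk}=0$.

Hence $\|P_kA_k\|^2\le2\|\hat B^TA_k\|^2$ whenever $\|\hat b_k\|^2\le1/2$. At most $2R$ other indices remain, so
$$\sum_k\|P_kA_k\|^2\le4R\|A\|^2.$$
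Now $q_{m,k}\le\|P_kY_m[T]_k\|^2$, the $k$th columns of $Y_m$ and $W_m$ agree for $k\notin S$, and $(\Gamma_m)_k$ lies in the range of $P_k$. These facts give (4).

Maximizing over $\|\Gamma_m\|_F$ gives $\ell\le R\sum_m\|Y_m[T]\|^2$. There are at most $K^t$ sets of size $t$, each with prior odds at most $e^{-aLt}$ against the empty set. This proves (5). ∎

### A.2 Local stationarity

Call a probability measure $\mu=g^2\pi$, with $g\ge0$, *$\varepsilon$-stationary* if the following holds for every node $k$. There is a probability measure $g_k^2\pi$ such that $g_k$ does not depend on node $k$ and $\int(g-g_k)^2d\pi\le\varepsilon$.

**Lemma A.3.** *For any initial law, the law at the start of one of the sweeps $3,\dots,N+2$ is $(K^C/N)$-stationary.*

*Proof.* An updated active row has conditional mean of norm at most $\tau\|(Y_m)_k\|/2$ and covariance at most $\tau^2I$. So $\mathbb E\|B\|_F^4\le K^C$ after any complete sweep, regardless of the start.

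Take densities with respect to counting measure on $T$ and Lebesgue measure on $B$. The log-density of a sweep from $(T,B)$ to $(T',B')$ is at most
$$KMR\log(2+\tau^{-2}+\|B\|_F^2+\|B'\|_F^2).$$
By (5), $-\log\pi(T=\emptyset)\le K^C$. The negative log-posterior density is therefore at most $K^C(1+\|B'\|_F^4)$. Convexity of relative entropy now shows that the law after two sweeps has relative entropy at most $K^C$ with respect to $\pi$.

If a node update changes $\nu$ to $\nu'$, the chain rule gives
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu'\|\pi)=\mathrm{KL}(\nu\|\nu')\ge\int(\sqrt{d\nu}-\sqrt{d\nu'})^2.$$
One of the next $N$ sweeps has total decrease at most $K^C/N$. Let $g_k^2\pi$ be the law after its $k$th update, and apply the triangle and Cauchy–Schwarz inequalities. ∎

Call a state *regular* if it satisfies both of the following conditions.

- For every $k\in T$, $o_k\ge-2L$ and $\sum_m\|z_{m,k}\|^2\le8RL$.
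- For every $k\notin T$, $o_k\le2L$.

**Lemma A.4.** *Let $\mu=g^2\pi$ be $\varepsilon$-stationary.*

*(i) The irregular states have $\mu$-measure at most $2/K+K\sqrt\varepsilon$.*

*(ii) Consider a finite measure on paths $(X_0,\dots,X_J)$ whose $i$th step changes only a prescribed node $k_i$. If every $X_i$ has law at most $\alpha\pi$, then*
$$\int\{g(X_0)-g(X_J)\}^2\le4\alpha J^2\varepsilon.$$
*If in addition $X_0$ has law $\pi$ restricted to a set $\mathcal A$, without normalization, and $X_J$ has law at most $\pi/K$, then $\mu(\mathcal A)\le2/K+8\alpha J^2\varepsilon$.*

*Proof.* Under $g_k^2\pi$, node $k$ has its posterior conditional law. By (1), (2) and the chi-squared tail bound, the conditions at $k$ fail with probability at most $2K^{-2}$. This measure is within $\sqrt\varepsilon$ of $\mu$ in total variation, which proves (i).

For (ii), $g_{k_i}$ is constant along the $i$th step. The increment of $g$ on that step therefore has $L^2$ norm at most $2\sqrt{\alpha\varepsilon}$. Sum the increments. The last claim follows from $g(X_0)^2\le2g(X_J)^2+2\{g(X_0)-g(X_J)\}^2$. ∎

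By (2), every $k\in T$ satisfies
$$\tau^{-2}\|\beta_{m,k}\|^2+\|(\Gamma_m)_k\|^2=\beta_{m,k}^TG_{m,k}\beta_{m,k}\le2q_{m,k}+2\|z_{m,k}\|^2.\tag{6}$$
Summing and using (4), a regular state satisfies
$$\sum_m\big(\tau^{-2}\|B_m\|_F^2+\|\Gamma_m\|_F^2\big)\le C(\Theta^2t^2+Lt).\tag{7}$$

In the remaining lemmas, $\mu$ is rotation invariant and $\varepsilon$-stationary with $\varepsilon\le e^{-C_*\bar\Delta}$. Note that $\bar\Delta\ge\Delta\ge L/\kappa$. All $o(1)$ terms are uniform over such $\mu$.

### A.3 Leaving the small models

**Lemma A.5.** $\mu(|T|\le t_0)=o(1)$.

*Proof.* Let $\mathcal A$ be the set of regular states with $t\le t_0$. We construct paths for Lemma A.4(ii), starting from $\pi$ restricted to $\mathcal A$.

*Deletion.* Deactivate nodes $1,\dots,K$ in order. Deletion decreases each $\|\Gamma_m\|_F$, so (4) and (7) give $|\ell|\le C\Delta$ along the path. Integrate out the deleted rows under their prior and sum over the deleted set. Every intermediate law is then at most $(1+K^{-a})^Ke^{C\Delta}\pi$. At the end all mass is at the empty model, and by (5) it is at most $2e^{2R\Theta^2t_0^2}\pi(T=\emptyset)$.

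*Insertion.* Let $t_1=\lceil C't_0\rceil=o(s)$, with $C'$ a large constant. Apply (B) to singletons and average over subsets. This gives a set $V\subseteq S$ of size $t_1$ with
$$\sum_m\|\Gamma_m^*[V]\|_F^2\ge\Theta^2t_1(t_1-1)/\kappa.$$
Activate the nodes of $V$ in order. Draw each $\beta_{m,k}$ independently and uniformly from the ball of radius $r_1$ about $u_{m,k}$, where $r_1^2=\Theta/(20\kappa\sqrt M)$. Every inserted edge satisfies
$$\sum_m(\Gamma_{m,jk}-\Gamma^*_{m,jk})^2\le8r_1^2\sqrt M\,\Theta+2Mr_1^4\le\Theta^2/(2\kappa).\tag{8}$$
By (E), the density of one node's draw relative to its slab is at most
$$(C\tau/r_1)^{MR}\exp\Big\{\sum_m(\theta_m+r_1^2)/\tau^2\Big\}\le K^C.$$
By (4) and (8), $|\ell|\le C\Delta$ during insertion. All intermediate laws are thus at most $e^{C\Delta}\pi$.

At the endpoint,
$$\ell=\sum_m\Big\{\tfrac14\|\Gamma_m^*[V]\|_F^2-\tfrac14\|\Gamma_m-\Gamma_m^*[V]\|_F^2+\tfrac12\langle W_m[V],\Gamma_m\rangle\Big\}.$$
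The density of the final law relative to $\pi$ is therefore at most
$$2\exp\big\{2R\Theta^2t_0^2+CLt_1+C\Theta L^{1/2}t_1^{3/2}-\Theta^2t_1^2/(16\kappa)\big\},$$
where $C$ does not depend on $C'$. For large $C'$ this is at most $1/K$. Lemma A.4 completes the proof. ∎

### A.4 Fitting the views in a larger model

Fix a regular state with $t>t_0$, and define
$$\delta_m^2=\|W_m[T]\|^2+\sum_{k\in T}\|z_{m,k}\|^2+\theta_m^2t+t+\tau^{-4}.$$
If $C_1\ge b^2$, then
$$\sum_m\delta_m^2\le C_2Lt,\qquad C_2=C_0+8R+\kappa+2.\tag{9}$$

When treating one view, we drop the index $m$ and restrict all matrices to $T$. Let $P$ be the spectral projection of $BB^T$ onto eigenvalues at least $\delta$. Put
$$Q=I-P,\qquad D=\mathrm{diag}(\|\beta_k\|^2),\qquad G=\tau^{-2}I+B^TB,\qquad \phi=\|QU\|^2\le\theta t.$$
The quantity $\phi$ measures the signal missed by the fitted subspace. Since $\delta\ge\tau^{-2}$, we have $BG^{-1}B^T\succeq P/2$.

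By (2), row $k$ of $EB$ equals $\tau^{-2}\beta_k-G_k^{1/2}z_k$. As $G_k\preceq G$, it follows that $\|EBG^{-1/2}\|\le2\delta$, and hence $\|EP\|\le3\delta$. Also,
$$E=UU^T-\mathrm{diag}(UU^T)+W-BB^T+D.$$
Multiplying this identity by $Q$ on both sides, and using $\|E-QEQ\|\le6\delta$, gives
$$\|E-Q(UU^T+D)Q\|\le9\delta.\tag{10}$$
Substituting back yields
$$\|UU^T-BB^T-QUU^TQ\|\le11\delta+2\|D\|.\tag{11}$$
Finally, $q_k\le\|Y_k\|^2\le4\delta^2$, so (6) gives
$$\tau^{-2}\|\beta_k\|^2+\|\Gamma_k\|^2\le10\delta^2.\tag{12}$$

Call $k$ a *hub* if $\|\beta_k\|^2>\eta_1\theta t$. A *move* is a continuous family of injective maps of $B$, starting at the identity. Its *cost* is the increase in $H_m$ minus the logarithm of the Jacobian. By change of variables, the image of $\pi$ has density $e^{\rm cost}$ relative to $\pi$.

**Lemma A.6.** *Suppose $\delta\le\eta_1\theta t/100$ and $\phi>\eta\theta t$. Put $\Xi=450\delta^3/(\eta_1\theta t)$. There is a list of at most $CK^{b/M}(\theta t)^3$ moves, depending on the state only through $T$, one of which has the following properties at $B$.*

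*(i) Its cost never exceeds $\Xi\,\mathbf 1\{\Xi>t/4\}$, and is never positive if there is no hub.*

*(ii) Its final cost is at most $-\frac34\eta_1^2\theta^2t^2$.*

*Proof.* Fix an orthonormal basis of the column space of $U$. If $w_0$ is a unit top eigenvector of $U^TQU$, then
$$\|U^TQUw_0\|^2/\|Uw_0\|^2\ge\phi^2/(\theta t).$$
So some basis vector $v$ has $\|U^TQv\|^2\ge\eta^2\theta t/R$. By (10),
$$v^TEv\ge200\eta_1\theta t-9\delta.\tag{13}$$
We first obtain a unit vector $w$ for which $Bw$ is small, and then move that column in the direction $v$.

*Case 1: there is no hub.* By (11), $UU^T$ is within $14\eta_1\theta t$ of $PBB^TP+QUU^TQ$. Suppose every eigenvalue of $B^TB$ exceeded $14\eta_1\theta t$. Since $\phi>14\eta_1\theta t$, this block matrix would have $R+1$ eigenvalues above that level, contradicting $\mathrm{rank}(U)\le R$.

Equation (11) also gives $\|B\|^2\le2\theta t$. Hence some $w$ in a fixed $\sqrt{\eta_1}$-net of the unit sphere of $\mathbb R^R$ has $\|Bw\|\le6\sqrt{\eta_1\theta t}$. Set $\tilde v=v$.

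*Case 2: node $k$ is a hub.* Put $w=\beta_k/\|\beta_k\|$ and write $Bw=\|\beta_k\|e_k+p$. Then $p=\Gamma_k/\|\beta_k\|$. Let $n_0$ be the least integer with $e^{-2n_0}\|\beta_k\|^2\le\eta_1\theta t$. By (12),
$$e^{2n_0}\|p\|^2\le\frac{75\delta^2}{\eta_1\theta t}\le\delta,\qquad e^{2n_0}\le\tau^2\theta t.\tag{14}$$

For $0\le y\le n_0$, multiply $\beta_k$ by $e^{-y}$, and multiply the $w$-component of every other row by $e^y$. This map preserves $w$, is injective, and has Jacobian $e^{y(t-1-R)}\ge e^{yt/2}$. It leaves the edges at $k$ unchanged and adds $(e^{2y}-1)(pp^T)^\circ$ to $\Gamma$. Since (10) implies $E\succeq-9\delta I$, the increase in $H_m$ is at most
$$6\delta(e^{2y}-1)\|p\|^2\le\Xi(1-e^{-2y}).$$
The cost is therefore at most $\Xi\min(1,2y)-yt/2$, which satisfies (i).

At $y=n_0$ we have $\|Bw\|^2\le2\eta_1\theta t$, and $E$ has changed by at most $\delta$ in norm. Let $\tilde v$ be $v$ with its $k$th entry set to zero. As $\|E_k\|\le6\delta$ by (12), this changes the quadratic form in (13) by at most $12\delta$.

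*Descent.* In either case we now have
$$\|Bw\|\le6\sqrt{\eta_1\theta t},\qquad \|\tilde v\|\le1,\qquad \tilde v^TE\tilde v\ge199\eta_1\theta t.$$
Translate $B$ to $B+y\tilde vw^T$, with $|y|\le\sqrt{\eta_1\theta t}$. This map has Jacobian one and, in Case 2, leaves row $k$ fixed. By (3), the second derivative of $H_m$ along it is at most
$$3\|Bw+y\tilde v\|^2+\|Bw\|^2-199\eta_1\theta t+\delta\le-2\eta_1\theta t.$$
Choose the sign of $y$ so that the initial derivative is nonpositive. Then $H_m$ decreases throughout, by at least $\eta_1^2\theta^2t^2$ in total. Since $\Xi\le\eta_1^2\theta^2t^2/4$, (ii) follows.

A move is specified by $v$, a sign, and either a net point or the pair $(k,n_0)$. The count follows from (14), $\tau^2\le\sqrt\kappa K^{b/M}$ and $t\le\delta^2\le(\theta t)^2$. Its constant does not depend on $C_1$. ∎

**Lemma A.7.** *With $\mu$-probability $1-o(1)$, the state is regular, has $t>t_0$, and satisfies:*

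*(a) $\sum_m\theta_m\phi_m\le3\eta\Theta^2t$;*

*(b) if $t\ge s/2$, then $\phi_m\le\eta\theta_mt$ for every $m$.*

*Proof.* By Lemmas A.4 and A.5, it suffices to consider regular states with $t>t_0$. Call a set $\mathcal M$ of views an *escape set* if its members satisfy the hypotheses of Lemma A.6, their cost bounds in part (i) sum to at most $C\bar\Delta$, and
$$\sum_{m\in\mathcal M}\eta_1^2\theta_m^2t^2\ge2(b+2)L.\tag{15}$$

*Failure of (a) gives an escape set.* Call view $m$ typical if $\delta_m^2\le C_2Lt\,\theta_m^2/(\eta\Theta^2)$. By (9), the other views have $\sum\theta_m^2\le\eta\Theta^2$. For large $C_1$, typical views satisfy $\delta_m\le\eta_1\theta_mt/100$.

If (a) fails, the typical views with $\phi_m>\eta\theta_mt$ have $\sum\theta_m^2>\eta\Theta^2$. They satisfy (15) for large $C_1$, because $\Theta^2t^2\ge C_1^2L/\kappa$. Their cost bounds sum to at most
$$\sum\frac{4\Xi_m^2}{t}\le\frac{CL^3\sum_m\theta_m^4}{\Theta^6}=\frac{C\Delta L}{M_{\rm eff}}.$$
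Set $c_0=\eta\eta_1/(10C_2)$. Under the narrow-slab condition, (12) shows that typical views have no hubs, so their cost bounds are zero. In both cases these views form an escape set.

*Failure of (b) gives an escape set.* If $t\ge s/2$, then (9) and (C) give $\delta_m=o(\theta_mt)$, $\Xi_m=o(t)$ and $\theta_m^2t^2/L\to\infty$. Any view violating (b) is an escape set by itself.

*States with an escape set have small measure.* Assign to each such state a minimal escape set and the corresponding moves, and perform these moves simultaneously. They preserve $T$. Since $(\theta_mt)^2\ge t\ge C_1/\kappa$ for the selected views, we may assume
$$C(\theta_mt)^3\le\exp(\eta_1^2\theta_m^2t^2/4).$$
Sum over all possible joint moves for a given $T$. By Lemma A.6(ii) and (15), the final density relative to $\pi$ is at most $2^MK^be^{-(b+2)L}\le1/K$.

By minimality, (15) fails when any one view is omitted. The same counting bound therefore shows that there are at most $K^C$ joint moves for each $T$.

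Divide each joint move into $K^C$ equal increments, and carry out each increment node by node. The intermediate maps are still injective, because the hub row retains its direction and every other row undergoes an invertible affine map given that direction. By (7) and (14), all coordinates and their derivatives along the move are polynomially bounded. A sufficiently fine polynomial grid thus changes the cost bound by at most one.

Every intermediate law is now at most $K^Ce^{C\bar\Delta}\pi$. Apply Lemma A.4(ii). ∎

### A.5 Recruiting the influential nodes

Call $T$ *near* if $|T|\le2s$ and $|S\setminus T|\le s/(2\kappa)$. For such $T$, (A) shows that the restriction $U$ of $U_m$ has squared singular values in $[\theta s/(2\kappa),\theta s]$. Write $UU^T=\hat U\Sigma^2\hat U^T$, with $\hat U$ having orthonormal columns and $\Sigma$ positive diagonal. Define the convex set
$$\mathcal S_{m,T}=\big\{B:\ \hat U^TB\text{ is symmetric},\ \|B-\hat U\Sigma\|_F\le r\sqrt{\theta s}\big\}.$$
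Let $\mathcal B_T$ consist of the states with active set $T$ for which every $B_m$ has a rotation in $\mathcal S_{m,T}$.

**Lemma A.8.** *Every state described in Lemma A.7 has $T$ near and belongs to $\mathcal B_T$.*

*Proof.* Regularity and (1) give $\sum_mq_{m,k}\ge(2a-4)L$ for $k\in T$. By (4), $|T\setminus S|\le t/2$ when $a\ge2+4RC_0$. Thus $|T\cap S|\ge t/2$ and $t\le2s$.

Suppose $|S\setminus T|>s/(2\kappa)$. By (B), there is $V\subseteq S\setminus T$ of size $\lceil t/(4\kappa)\rceil$ with
$$\sum_m\|\Gamma_m^*[T,V]\|_F^2\ge\Theta^2t|V|/(2\kappa).$$
For $k\in V$ and each view,
$$q_k\ge\tfrac12\|PY[T,k]\|^2\ge\tfrac14\big(\|\Gamma^*[T,k]\|^2-\theta\phi\big)-\tfrac12\|PW[T,k]\|^2.$$
The terms $\|PW[T,k]\|^2$, summed over views and $k\in V$, total at most $2RC_0Lt$. By Lemma A.7(a), some $k\in V$ therefore has
$$\sum_mq_{m,k}\ge\Theta^2t/(16\kappa)-CL.$$
Put $y=\Theta^2t/L\ge C_1$. Concavity of the logarithm, (7) and (E) give
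$$\sum_m\log\det(\tau^2G_{m,k})\le RM\log(1+CK^{2b/M}y^2)\le CL\log y.$$
Hence $o_k\ge L\{y/(32\kappa)-C\log y\}$, with $C$ independent of $C_1$. For large $C_1$ this exceeds $2L$, contradicting regularity. So $T$ is near.

Now $t\ge s/2$, and Lemma A.7(b) gives $\|Q\hat U\|^2\le4\kappa\eta<1$ in every view. Therefore $P$ has rank $R$, $B=PB$, and $\|P-\hat U\hat U^T\|\le2\sqrt{\kappa\eta}$. Rows of $\hat U$ have squared norm at most $2\kappa/s$, so $\|D\|\le9\kappa\eta\|B\|^2$. Since $\delta=o(\theta s)$, (11) gives
$$\|BB^T-UU^T\|\le3\eta\theta s+18\kappa\eta\big(\theta s+\|BB^T-UU^T\|\big).$$
It follows that $\|BB^T-UU^T\|\le42\kappa\eta\theta s$.

Rotate $B$ so that $\hat U^TB$ is positive semidefinite. Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|$. Hence both $\|\hat U^TB-\Sigma\|^2$ and $\|(I-\hat U\hat U^T)B\|^2$ are at most $42\kappa\eta\theta s$. This gives $\|B-\hat U\Sigma\|_F^2\le84R\kappa\eta\theta s=r^2\theta s$. ∎

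### A.6 Equilibrium within and between near models

We use the following standard inequalities [3]. Suppose $\nu$ has density proportional to $e^{-V}$ on a convex body, with $\nabla^2V\succeq\alpha I$. Then
$$\mathrm{Var}_\nu f\le\alpha^{-1}\int\|\nabla f\|^2d\nu,\qquad \mathcal W_2^2(\nu',\nu)\le\alpha^{-2}\int\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2d\nu',\tag{16}$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. The second inequality combines the transportation and logarithmic Sobolev inequalities. Put $\nu_T=\pi(\cdot\mid\mathcal B_T)$.

**Lemma A.9.** *There are weights $p_T\ge0$, indexed by near sets, such that $\|\mu-\sum_Tp_T\nu_T\|_{TV}=o(1)$.*

*Proof.* Let $Z$ be tangent to $\mathcal S_{m,T}$, so that $Z_1=\hat U^TZ$ is symmetric. With $Z_2=Z-\hat UZ_1$,
$$\|\hat U\Sigma Z^T+Z\Sigma\hat U^T\|_F^2=\|\Sigma Z_1+Z_1\Sigma\|_F^2+2\|Z_2\Sigma\|_F^2\ge\theta s\|Z\|_F^2/\kappa.$$
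For $B\in\mathcal S_{m,T}$ it follows that
$$\|(BZ^T+ZB^T)^\circ\|_F\ge\big(\sqrt{\theta s/\kappa}-2\sqrt\theta-2r\sqrt{\theta s}\big)\|Z\|_F.$$
Also $\|E\|\le(3r+o(1))\theta s$. By (3), $H_m$ is $\alpha_m$-strongly convex on $\mathcal S_{m,T}$, where $\alpha_m=\theta_ms/(3\kappa)\ge1$.

On this set $A=\hat U^TB$ is positive definite, so each rotation orbit meets it at most once. The Jacobian of the polar decomposition is proportional to $\prod_{i<j}\{\lambda_i(A)+\lambda_j(A)\}$. This is the determinant of $Z\mapsto AZ+ZA$ on antisymmetric matrices. That operator is positive definite and linear in $A$, so the Jacobian is log-concave.

Thus $\nu_T$ is obtained by uniformly rotating independent, $\alpha_m$-strongly log-concave draws from the sets $\mathcal S_{m,T}$. By (16),
$$\mathrm{Var}_{\nu_T}f\le\int\|\nabla f\|^2d\nu_T\qquad\text{for rotation-invariant }C^1\text{ functions }f.\tag{17}$$

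Let $\zeta\in\mathbb R^{K\times MR}$ have density $\psi\propto(1-\|\zeta\|_F^2/r_0^2)_+^2$. Write $X+\zeta$ for the state with its active rows shifted by $\zeta$. Choose $r_0=K^{-C}$ so small that such shifts change $H$ by at most $\log2$ on $\mathcal B=\bigcup_T\mathcal B_T$. Shifting one node at a time, Lemma A.4(ii) gives
$$\int_{\mathcal B}\mathbb E\{g(X+\zeta)-g(X)\}^2d\pi\le8K^2\varepsilon.$$
The function $\bar g(X)=\mathbb Eg(X+\zeta)$ is $C^1$ and rotation invariant. Differentiating the kernel and applying Cauchy–Schwarz gives
$$\|\nabla\bar g(X)\|^2\le\Big(\int\frac{\|\nabla\psi\|^2}{\psi}\Big)\,\mathbb E\{g(X+\zeta)-g(X)\}^2.$$
The first factor is at most $2(KMR+4)^2/r_0^2$.

Put $c_T=\int\bar g\,d\nu_T$. The last two displays and (17) imply
$$\sum_T\int_{\mathcal B_T}(g-c_T)^2d\pi\le K^C\varepsilon.$$
Take $p_T=c_T^2\pi(\mathcal B_T)$. The claim follows by Cauchy–Schwarz, since $\mu(\mathcal B)=1-o(1)$ by Lemmas A.7 and A.8. ∎

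**Lemma A.10.** *If $a_0$ is large enough, then with probability tending to one over the data, $\nu_T(\text{regular})\le1/2$ for every near $T\ne S$.*

*Proof.* Put $F=T\setminus S$, $f=|F|$ and $j=|S\setminus T|$. At most $(K+1)^{2i}$ sets have $\max(f,j)=i$. It suffices to bound the failure probability for each of them, on $\Omega_0$, by $2K^{-5i}$.

*Case $j>f$.* Fix a state in $\mathcal B_T$ and a node $k\in S\setminus T$. As a function of the noise between $k$ and $T$, the vector $(G_{m,k}^{-1/2}h_{m,k})_m$ is Gaussian with covariance at most $I$.

On $\mathcal B_T$ we have $G_{m,k}\preceq3\theta_msI$, and the singular values of $B^TU$ are at least $c\theta_ms$. The squared norm of the mean is therefore at least
$$c\sum_m\theta_ms\|u_{m,k}\|^2\ge c\sum_m\|(\Gamma_m^*)_k\|^2\ge c\Theta^2s,$$
by (A) and (B). Thus $\sum_mq_{m,k}\ge c\Theta^2s$ except with probability $e^{-c\Theta^2s}$. The negative terms in (1) total at most
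$$2aL+RM\log(1+2K^{b/M}\Theta^2s/L)=o(\Theta^2s).$$
Hence $o_k\le2L$ has probability at most $e^{-c\Theta^2s}\le K^{-5}$.

The $j$ noise columns are independent of each other and of $\nu_T$. So $\mathbb E\,\nu_T(\text{regular})\le K^{-5j}$, and Markov's inequality applies.

*Case $f\ge j$.* Let $\tilde W_m$ be $W_m[T]$ with its $(T\cap S)\times(T\cap S)$ block set to zero. On $\Omega_0$, $\|\tilde W_m\|=o(\theta_ms)$. Let $\nu_m$ be the law on $\mathcal S_{m,T}$ from Lemma A.9. Let $\nu_m^0$ be the same law with $Y_m[T]$ replaced by $Y_m[T]-\tilde W_m$.

The law $\nu_m^0$ depends only on $W_m[T\cap S]$. On $\Omega_0$, both laws are $\alpha_m$-strongly log-concave. Their potentials differ by $\frac12\langle\tilde W_m,BB^T\rangle$ up to sign and a constant, and this function has gradient $\tilde W_mB$. By (16),
$$\big(\mathbb E_{\nu_m}\|\tilde W_mB\|_F^2\big)^{1/2}\le\Big(1+\frac{\|\tilde W_m\|}{\alpha_m}\Big)\big(\mathbb E_{\nu_m^0}\|\tilde W_mB\|_F^2\big)^{1/2}.\tag{18}$$

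The law $\nu_m^0$ is unchanged when the rows in $F$ change sign. These rows have mean zero, so by (16) their expected total squared norm is at most $fR/\alpha_m$. The rows of $\tilde W_mB$ in $T\cap S$ therefore contribute at most $f\theta_ms$ to the expectation on the right of (18).

For the rows in $F$, consider
$$\mathcal Q=\sum_m\frac{\mathbb E_{\nu_m^0}\|W_m[F,T]B\|_F^2}{\theta_ms}.$$
Given the noise within $T\cap S$, this is a nonnegative quadratic form in independent standard normals. Since $\|B\|_F^2\le2\theta_ms$ on $\mathcal S_{m,T}$, its trace is at most $2fM$ and its operator norm is at most $4$. Thus $\mathbb Ee^{\mathcal Q/16}\le e^{fM/4}$, and $\mathcal Q\le100fL$ except with probability $K^{-5f}$.

Finally, $G_{m,k}\succeq\theta_msI/(4\kappa)$ on $\mathcal B_T$ for $k\in F$. Combining these bounds gives
$$\mathbb E_{\nu_T}\sum_{k\in F}\sum_mq_{m,k}\le C_3fL.$$
At a regular state this sum is at least $(2a-4)fL$. Markov's inequality proves the claim for $a\ge C_3+2$. ∎

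### Proof of Theorem 3.1

Let $t_*=\lfloor aL/(8R\Theta^2)\rfloor$. For $a\ge8R\kappa$ we have $t_*\ge aL/(16R\Theta^2)$. If also $a^2\ge64R(1+2\kappa)$, then (5) gives
$$\frac{\pi(|T|=t_*)}{\pi(T=\emptyset)}\le e^{-aLt_*/4}\le e^{-\Delta-2L}.$$
The initial law is at most $\pi/\pi(T=\emptyset)$, and every Gibbs update preserves this bound. A node update changes $|T|$ by at most one, so the chain cannot skip size $t_*$. A union bound over at most $Ke^\Delta$ node updates proves the claim.

Lemma A.2 also holds for coefficients $(B_mA_mB_m^T)^\circ$ with any diagonal $A_m$, because their $k$th columns still lie in the range of $P_k$. The proof of (5) uses only that the slab is a probability distribution. The same argument therefore gives the stated extension. ∎

### Proof of Theorem 3.2

Work on $\Omega_0$ and the event of Lemma A.10. Let $\mu$ be rotation invariant and $e^{-C_*\bar\Delta}$-stationary. By Lemmas A.4(i), A.9 and A.10,
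$$\tfrac12\sum_{T\ne S}p_T\le\mu(\text{irregular})+o(1)=o(1).$$
Hence $\|\mu-\nu_S\|_{TV}=o(1)$. The posterior is itself rotation invariant and $0$-stationary, so the same conclusion holds for $\pi$. It follows that $\pi(T=S)=1-o(1)$ and $\|\mu-\pi\|_{TV}=o(1)$.

Take any starting state and rotate each of its $B_m$ independently and uniformly. This does not change the law of $(T,B_1B_1^T,\dots,B_MB_M^T)$ at any later time, and it makes the law of the chain rotation invariant. By Lemma A.3, that law is $e^{-C_*\bar\Delta}$-stationary at some time before $K^Ce^{C_*\bar\Delta}+2\le e^{C\bar\Delta}$.

Total variation distance to $\pi$ cannot increase afterwards. This proves $d(\lfloor e^{C\bar\Delta}\rfloor)=o(1)$. The lower bound on $t_{\rm mix}$ follows from Theorem 3.1, because $\pi(T=S)=1-o(1)$ and $L/\Theta^2=o(s)$. ∎
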